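# Uniform central limit theorems for bounded pregaussian classes: the entropy threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** A statistical model has property (G) if, for every uniformly bounded class $\mathcal F$, some estimator satisfies the uniform central limit theorem at each law in the model for which $\mathcal F$ is pregaussian. The estimator may depend on $\mathcal F$ and on the model. We prove that every countable union of models with Hellinger entropy $O(\varepsilon^{-2})$ has property (G). Conversely, if all Hellinger–Lipschitz families indexed by a complete separable metric space have property (G), then that space is a countable union of sets with entropy $O(\varepsilon^{-2})$. We also find the exact thresholds in several classical models. For example, the log-concave densities on $\mathbb R^d$ have property (G) if and only if $d\le3$, and the compactly supported $s$-Hölder densities have it if and only if $s\ge d$.

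*Keywords and phrases:* efficient estimation, generic chaining, Hellinger entropy, pregaussian classes, uniform central limit theorems.

## 1. Introduction

Let $X_1,X_2,\ldots$ be independent observations from an unknown law $P$, with empirical measure $P_n$. All sample spaces are assumed to have countably generated $\sigma$-fields. A *bounded class* is a class $\mathcal F$ of measurable functions with $|f|\le1$. We look for estimators $\widehat P_n$ such that

$$\widehat{\mathbb G}_n(f)=\sqrt n\,(\widehat P_nf-Pf),\quad f\in\mathcal F,\tag{1}$$

converges weakly in $\ell^\infty(\mathcal F)$ to the $P$-Brownian bridge $\mathbb G_P$. A tight version of this limit exists exactly when $\mathcal F$ is $P$-pregaussian. The empirical process $\mathbb G_n=\sqrt n(P_n-P)$ needs more than that to converge, see [7, 10].

Radulović and Wegkamp [16, 17, 18] discovered that a change of estimator can close the gap. They showed that, on the line, smoothed estimators satisfy the uniform central limit theorem over every bounded pregaussian class, provided the density is regular enough. For instance, [18, Theorem 10] asks for smoothness $s>1$ and tails $O(t^{-\alpha})$ with $1/(s\wedge2)+1/\alpha<1$. Giné and Nickl [9] treat kernel estimators under structural conditions on $\mathcal F$.

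A second approach is based on chaining. Mendelson and Zinn [15] modify the empirical process so that it converges over any given pregaussian class, but the modification is computed from the unknown $L^2(P)$ metric. The uniform mean estimator of Bartl and Mendelson [2] assumes that this metric is known up to a constant factor. The estimator of [14] needs no such information, but its error bound involves a Rademacher average in place of a Gaussian one. For heavy-tailed vectors and small samples, the Gaussian rate can be unattainable [1].

These results leave open how much must be known about $P$ before the pregaussian condition becomes sufficient. We say that a model $\mathcal P$ has **property (G)** if the following holds.

> For every bounded class $\mathcal F$ there are estimators $\widehat P_n$, depending on $\mathcal F$ and $\mathcal P$, such that (1) converges weakly to $\mathbb G_P$ at every $P\in\mathcal P$ for which $\mathcal F$ is $P$-pregaussian.

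We show that Hellinger entropy $O(\varepsilon^{-2})$ implies (G), with no assumption of smoothness, positivity or tail decay. For closed dominated models, being a countable union of such sets is the weakest sufficient condition that is invariant under bi-Lipschitz changes of the Hellinger metric. The counterexamples are classes of sets, and they exclude even $\sqrt n$-consistency. We also show that, for $1<s<2$, the relation between $s$ and $\alpha$ in [18] is necessary for *every* estimator, except that equality can be allowed.

Our estimators use $\mathcal F$, unlike those of [18], and we make no claim about computing them. All limit theorems are pointwise in $P$.

Section 2 gives the sufficient condition and a rate for larger models. Section 3 proves the converses, and Section 4 treats classical models. Each section ends with its proofs.

## 2. General result

Multiplying a density by a function bounded away from zero and infinity does not change the pregaussian classes. We use a notion of entropy adapted to this invariance. For $c\ge1$ and $\mu>0$, call two laws *$(c,\mu)$-close* if

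$$P(A)\le cQ(A)+\mu\quad\text{and}\quad Q(A)\le cP(A)+\mu\quad\text{for all measurable }A.\tag{2}$$

This relation is familiar from differential privacy [8]. A *$(c,\mu)$-cell* is a set of laws any two of which are $(c,\mu)$-close. Let $H_c(\mu,\mathcal P)$ be the logarithm of the least number of such cells that cover $\mathcal P$.

**Theorem 1.** *Assume that*

*(A) $\mathcal P=\bigcup_{l\ge1}\mathcal P_l$, and for each $l$ there is $c\ge1$ such that $H_c(\mu,\mathcal P_l)\le c/\mu$ for $0<\mu\le1$.*

*Then $\mathcal P$ has property (G). The $\widehat P_n$ can be chosen to be probability measures, absolutely continuous with respect to a fixed countable mixture of members of $\mathcal P$. Whenever $P\in\mathcal P$ and $\mathcal F$ is $P$-pregaussian, they also satisfy*

$$\widehat{\mathbb G}_n(f)-\mathbb G_n(f)\to0\ \text{ in probability, for each }f\in\mathcal F.\tag{3}$$

Write $h^2(P,Q)=\int(\sqrt p-\sqrt q)^2$ for the squared Hellinger distance. The entropy of a metric space is the logarithm of its $\varepsilon$-covering number.

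**Corollary 2.** *Let $\mathcal P$ be a countable union of sets with Hellinger entropy $O(\varepsilon^{-2})$. Then $\mathcal P$ has property (G). So does the larger model of all laws $e^u\,dP$ with $P\in\mathcal P$ and $u$ bounded and measurable.*

*Proof.* Since $p\le2q+2(\sqrt p-\sqrt q)^2$, a set of Hellinger diameter $\varepsilon$ is a $(2,2\varepsilon^2)$-cell. Tilting by all $u$ with $|u|\le\log B$ turns a $(c,\mu)$-cell into a $(cB^2,B\mu)$-cell. Hence both models satisfy (A). □

**Remark.** The larger model has a full tangent space at each of its points. By the convolution theorem [21, Section 3.11], a regular estimator with a tight limit can exist at $P$ only if $\mathcal F$ is $P$-pregaussian, and $\mathbb G_P$ is then the optimal limit. Our estimators are regular, by (3) and Le Cam's third lemma. In such a model, therefore, the pregaussian condition is necessary and sufficient for efficient estimation over a bounded class.

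For larger models the same method gives a rate, which Theorem 9 shows cannot be improved in general.

**Theorem 3.** *Suppose that $H_c(\mu,\mathcal P)\le c\mu^{-\gamma}$ for $0<\mu\le1$, where $\gamma>1$. For every bounded class $\mathcal F$ there are estimators with*

$$\|\widehat P_n-P\|_{\mathcal F}=O_P\big((n\log n)^{-1/(1+\gamma)}\big)$$

*at every $P\in\mathcal P$ for which $\mathcal F$ is $P$-pregaussian.*

Under (A), a pilot estimator determines $P$ up to a constant factor, apart from a mass of order $n^{-1/2}$. That mass is just large enough to spoil the limit. To recover it, we use multiplicative weights to learn an approximate majorant of $P$. Its root density is a multiple of a convex combination of root densities from the model. Gaussian width is a convex function of the root density, so we keep control of the width and can chain with respect to the majorant.

### Proofs

The letter $K$ denotes universal constants. The inequalities (2) extend from indicators to $[0,1]$-valued functions. If $P,Q$ are $(c_1,\mu_1)$-close and $Q,R$ are $(c_2,\mu_2)$-close, then

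$$P\text{ and }R\text{ are }\big(c_1c_2,\ c_1c_2(\mu_1+\mu_2)\big)\text{-close}.\tag{4}$$

Markov's inequality for $\exp(\pm nP_n(A))$ shows that each of the events

$$P_n(A)>2P(A)+x/n,\qquad P(A)>2P_n(A)+2x/n\tag{5}$$

has probability at most $e^{-x}$.

For a finite measure $Q$, let $\|\cdot\|_Q$ be the norm of $L^2(Q)$ and $Z_Q$ its isonormal process. For a countable class $\mathcal G$, put

$$w(\mathcal G,Q)=\mathbb E\sup_{g\in\mathcal G}|Z_Q(g)|,\qquad v_n(\mathcal G,Q)=w(\mathcal G,Q)+\sqrt{\log n}\,\sup_{g\in\mathcal G}\|g\|_Q.$$

We use the following known facts.

(F1) *Majorizing measure theorem* [20, Theorem 2.1.1]. There are maps $\pi_s:\mathcal G\to\mathcal G$, $s\ge0$, taking at most $2^{2^s}$ values, with $\sup_g\sum_s2^{s/2}\|g-\pi_sg\|_Q\le Kw(\mathcal G,Q)$.

(F2) *Sudakov's inequality.* A subset of $\mathcal G$ that is $\delta$-separated in $L^2(Q)$ has at most $\exp\{Kw^2(\mathcal G,Q)/\delta^2\}$ elements.

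(F3) If $\mathcal G$ is finite and bounded by 2, then $\mathbb E\|\mathbb G_n\|_{\mathcal G}\le K\{w(\mathcal G,P)+n^{-1/2}\log(2|\mathcal G|)\}$. This follows from Bernstein's inequality, chaining with two distances [20, Theorem 1.2.7] and (F1).

(F4) A countable bounded $P$-pregaussian class $\mathcal F$ has $w(\mathcal F,P)<\infty$, and $\omega(\delta):=w(\{f-f':\|f-f'\|_P\le\delta\},P)\to0$ as $\delta\to0$; see [7].

The pilot is a minimum distance estimator in the tradition of [22]. Likelihood ratio sets are used in a similar way in [4, 5].

**Lemma 4.** *Suppose that $H_c(\mu_0,\mathcal P)\le cn\mu_0$. There are $b=b(c)\ge1$ and an estimator $\widetilde P$ with finitely many values such that, under each $P\in\mathcal P$, the laws $\widetilde P$ and $P$ are $(b,b\mu_0)$-close with probability at least $1-2e^{-n\mu_0}$.*

*Proof.* Pick representatives $R_1,\ldots,R_N$ of the cells of a minimal cover, with densities $r_j$. Let $\mathcal B$ consist of the sets $A_{ij}=\{r_i>8c^2r_j\}$. Apply (5) with $x=(2c+1)n\mu_0$. With the stated probability, $P$ and $P_n$ are $(2,2x/n)$-close on $\mathcal B$, meaning that (2) holds for $A\in\mathcal B$. We work on this event.

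Let $R_j$ represent the cell of $P$. By (4), it is $(2c,t)$-close to $P_n$ on $\mathcal B$, where $t=2c(2x/n+\mu_0)$. Define $\widetilde P=R_i$ as the first representative with this property, or as $R_1$ if there is none. Then $R_i$ and $R_j$ are $(4c^2,8c^2t)$-close on $\mathcal B$, so

$$R_i(A_{ij})\le4c^2R_j(A_{ij})+8c^2t\le\tfrac12R_i(A_{ij})+8c^2t.$$

It follows that $R_i(A)\le8c^2R_j(A)+16c^2t$ for every measurable $A$. The same holds with $i$ and $j$ exchanged. Now apply (4) once more. □

The next lemma constructs the majorant, with an update of the type introduced in [12]. A gain of $1/\log\Lambda$ was found in [4] for maximum likelihood, in terms of uniform covers of the log-densities. We need it when $P$ is only crudely related to the candidates.

**Lemma 5.** *Let $R_1,\ldots,R_N$, with densities $r_j$, belong to a $(b,\mu_1)$-cell $\mathcal S$, and let $\Lambda\ge3b$. There is a function $q$, computed from $X_1,\ldots,X_n$ and ranging over a finite set, such that $\sqrt q$ is a convex combination of the $\sqrt{r_j}$ and the following holds. For each $P\in\mathcal S$ and each $j$, with probability at least $1-2/n$,*

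$$P\{r_j>16\Lambda^2q\}\le\frac{4\log N+8n\mu_1}{n\log\Lambda}+\frac{8\log n}n.\tag{6}$$

*Proof.* Start with weights $W_0(j)=1$. For $0\le t<n$, let $\nu_t(j)=W_t(j)/\sum_iW_t(i)$ and define

$$g_t=\sqrt{r_1}+\sum_j\nu_t(j)\sqrt{r_j},\qquad B_{j,t}=\{\sqrt{r_j}>\Lambda g_t\},\qquad W_{t+1}(j)=W_t(j)\,\Lambda^{I\{X_{t+1}\in B_{j,t}\}}.$$

Set $\sqrt q=(2n)^{-1}\sum_{t<n}g_t$. This is a convex combination of the required kind.

Let $\beta_t=\sum_j\nu_t(j)I_{B_{j,t}}$. Markov's inequality for $\nu_t$ gives $\Lambda\beta_t\le1$ everywhere. On $B_{j,t}$ we have $r_j>\Lambda^2r_1$, so

$$\Lambda^2R_1(B_{j,t})\le R_j(B_{j,t})\le bR_1(B_{j,t})+\mu_1.$$

Since $\Lambda^2-b\ge b\Lambda$, we get $R_1\beta_t\le\mu_1/(b\Lambda)$. Hence

$$P(\Lambda\beta_t)\le bR_1(\Lambda\beta_t)+\mu_1\le2\mu_1.$$

At step $t$ the total weight is multiplied by at most $1+\Lambda\beta_t(X_{t+1})$. Therefore $\mathbb E\sum_jW_n(j)\le Ne^{2n\mu_1}$.

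Let $M_j=\sum_tI\{X_{t+1}\in B_{j,t}\}$, so that $W_n(j)=\Lambda^{M_j}$. With probability at least $1-1/n$,

$$M_j\log\Lambda\le\log N+2n\mu_1+\log n.$$

For any set $B$ we have $\mathbb Ee^{-I_B(X)}\le e^{-P(B)/2}$. Successive conditioning gives $\mathbb E\exp\{\frac12\sum_tP(B_{j,t})-M_j\}\le1$. So, with probability at least $1-1/n$,

$$\sum_tP(B_{j,t})\le2M_j+2\log n.$$

At every point, $g_t\le4\sqrt q$ for at least half of the indices $t$. A point with $r_j>16\Lambda^2q$ thus lies in at least $n/2$ of the sets $B_{j,t}$. The left side of (6) is therefore at most $(2/n)\sum_tP(B_{j,t})$, and the last two displays finish the proof. □

We next adapt the truncated chaining of [15]; see also the treatment of corrupted samples in [2]. The first links of the chain are left untruncated. As a result, an uncovered mass $\eta$ costs only a multiple of $\eta$.

**Lemma 6.** *Let $\mathcal G$ be countable and bounded by 2, let $Q$ be a finite measure, and let $n\ge3$ and $\eta\ge(\log n)/n$. There is an estimator $T$ such that, under every law $P$ with $P(A)\le Q(A)+\eta$ for all $A$,*

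$$\|T-P\|_{\mathcal G}\le K\{n^{-1/2}v_n(\mathcal G,Q)+\eta\}$$

*with probability at least $1-K/n$.*

*Proof.* We may assume that $\eta\le1$ and $w=w(\mathcal G,Q)<\infty$. Let $s_0\le s_1\le s_2$ be the least integers with $2^{s_0}\ge\log n$, $2^{s_1}\ge n\eta$ and $2^{s_2}\ge n$. With $\pi_s$ from (F1), write $\Delta_s=\pi_sg-\pi_{s-1}g$ and $e_s=\|\Delta_s\|_Q\sqrt{2^s/n}$. Uniformly in $g$,

$$\sum_{s\ge1}e_s+\|g-\pi_{s_2}g\|_Q\le Kw/\sqrt n.\tag{7}$$

Let $\bar\Delta_s$ be $\Delta_s$ clipped to $[-\tau_s,\tau_s]$, where $\tau_s=ne_s/2^s$. Define

$$T(g)=P_n\psi_g,\qquad\psi_g=\pi_{s_1}g+\sum_{s_1<s\le s_2}\bar\Delta_s.$$

The measure $P'=P\wedge Q$ has mass at least $1-\eta$. For the analysis only, mark each $X_i$ independently with probability $(dP'/dP)(X_i)$. Let $P_n'$ be the part of $P_n$ carried by the marked observations. We bound three errors.

First, by (5), at most $3n\eta$ observations are unmarked, with probability at least $1-1/n$. Since $\eta\tau_s\le e_s$ for $s>s_1$, on this event

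$$|(P_n-P_n')\psi_g|\le3\eta\|\psi_g\|_\infty\le6\eta+3\sum_se_s.$$

Second, $P'|\Delta_s-\bar\Delta_s|\le\|\Delta_s\|_Q^2/\tau_s=e_s$, and the left side vanishes if $\tau_s=0$. Hence

$$|Pg-P'\psi_g|\le2\eta+\|g-\pi_{s_2}g\|_Q+\sum_se_s.$$

Third, for a fixed bounded function $u$, Bernstein's inequality gives

$$|(P_n'-P')u|\le\|u\|_Q\sqrt{2y/n}+\|u\|_\infty\,y/n$$

with probability at least $1-2e^{-y}$. At level $s$ take $y=2^{s+2}$. Apply the inequality to all $\pi_{s_0}g$ at level $s_0$, to all $\Delta_s$ for $s_0<s\le s_1$, and to all $\bar\Delta_s$ for $s_1<s\le s_2$. Level $s$ involves at most $\exp(2^{s+1})$ functions, so the total failure probability is at most $K/n$. Summing along the chain and using $\tau_s2^s/n=e_s$, we obtain

$$|(P_n'-P')\psi_g|\le K\Big\{\sqrt{2^{s_0}/n}\,\sup_{g'\in\mathcal G}\|g'\|_Q+\sum_se_s+2^{s_1}/n\Big\}.$$

Since $2^{s_0}\le2\log n$ and $2^{s_1}\le2n\eta$, the lemma follows from (7). □

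**Proposition 7.** *Let $\mathcal G$ be countable and bounded by 2, and let $n\ge3$. Let $\mathcal S$ be a $(b,\mu_1)$-cell on which $v_n(\mathcal G,\cdot)\le v$. Given $c\ge1$, $\mu>0$ and $\Lambda\ge3b$, there is an estimator $T$ based on $2n$ observations such that, under every $P\in\mathcal S$, with probability at least $1-K/n$,*

$$\|T-P\|_{\mathcal G}\le K\Big\{\frac{\sqrt c\,\Lambda v}{\sqrt n}+\mu+\frac{H_c(\mu,\mathcal S)+n\mu_1}{n\log\Lambda}+\frac{\log n}n\Big\}.\tag{8}$$

*Proof.* Take representatives $R_j\in\mathcal S$ of a minimal cover by $(c,\mu)$-cells, with densities $r_j$ with respect to some measure $\lambda$. Apply Lemma 5 to the first $n$ observations. Write $\sqrt q=\sum_j\alpha_j\sqrt{r_j}$ and $dQ=q\,d\lambda$. The process $Z_Q$ can be realized as

$$g\mapsto Z_\lambda(g\sqrt q)=\sum_j\alpha_jZ_\lambda(g\sqrt{r_j}).$$

The triangle inequality then gives $v_n(\mathcal G,Q)\le\sum_j\alpha_jv_n(\mathcal G,R_j)\le v$.

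Let $R_j$ represent the cell of $P$, and let $\eta$ be $\mu$ plus the right side of (6). When (6) holds, every $A$ satisfies

$$P(A)\le P\{r_j>16\Lambda^2q\}+cR_j(A\cap\{r_j\le16\Lambda^2q\})+\mu\le16c\Lambda^2Q(A)+\eta.$$

Apply Lemma 6 to the remaining observations and the measure $16c\Lambda^2Q$. □

*Proof of Theorem 1.* **Step 1: reductions.** For all $l$ and $k$, cover $\mathcal P_l$ by finitely many $(c,1/k)$-cells, with $c$ as in (A), and pick a member of $\mathcal P_l$ from each cell. Let $\lambda$ be a mixture of all these laws with positive weights. By (2), $\lambda$ dominates $\mathcal P$.

Choose a countable $\mathcal F_0\subset\mathcal F$ that is dense in $\mathcal F$ for the $L^1(\lambda)$ metric. If $\widehat P_n\ll\lambda$, the supremum of $|\widehat{\mathbb G}_n(f-f')|$ over $\|f-f'\|_P<\delta$ is the same for $\mathcal F_0$ and $\mathcal F$. Asymptotic equicontinuity and (3) therefore pass from $\mathcal F_0$ to $\mathcal F$. Together with total boundedness they imply weak convergence [21, Section 1.5]. So we may assume that $\mathcal F$ is countable.

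Next, let $\{A_i\}$ be a countable generating algebra and put $\varrho(P,Q)=\sum_i2^{-i}|P(A_i)-Q(A_i)|$. By the monotone class theorem, the $\varrho$-closure of a $(c,\mu)$-cell in the set of all laws is a $(c,\mu)$-cell. Thus $\overline{\mathcal P}_l$ obeys the same entropy bound as $\mathcal P_l$.

Let $\widehat l$ be the least $l$ with $\varrho(P_n,\mathcal P_l)\le n^{-1/4}$, or 1 if there is none. We have $\mathbb E\varrho(P_n,P)\le n^{-1/2}$. Hence, with probability tending to one, $\widehat l$ is the least $l$ with $P\in\overline{\mathcal P}_l$. We can carry out Steps 2–4 for each $\overline{\mathcal P}_l$ and use the result with index $\widehat l$. In those steps we therefore assume that $H_c(\mu,\mathcal P)\le c/\mu$.

From now on $P\in\mathcal P$ is fixed and $\mathcal F$ is $P$-pregaussian. The construction will not use $P$.

**Step 2: a net.** Form three blocks of $m=\lfloor n/3\rfloor$ observations. Apply Lemma 4 to the first block with $\mu_0=m^{-1/2}$. The event $E_m$ that $\widetilde P$ is $(b,b\mu_0)$-close to $P$ has probability tending to one.

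Put $\delta_m=m^{-1/8}$. Choose a maximal $\delta_m$-separated subset of $\mathcal F$ in $L^2(\widetilde P)$, and let $\pi f$ be a point of it nearest to $f$. If the subset is infinite, let $\pi$ be constant. On $E_m$,

$$\|f-f'\|_{\widetilde P}^2\le b\|f-f'\|_P^2+4b\mu_0,$$

and the same holds with $P$ and $\widetilde P$ exchanged. For large $m$ the net is thus $\delta_m/\sqrt{2b}$-separated in $L^2(P)$. By (F2), on $E_m$ and for large $m$,

$$\log|\pi\mathcal F|=O(m^{1/4}),\qquad\sup_f\|f-\pi f\|_P\le\sqrt{2b}\,\delta_m.\tag{9}$$

The class $\mathcal G=\{f-\pi f:f\in\mathcal F\}$ then satisfies

$$v_m(\mathcal G,P)\le\omega(\sqrt{2b}\,\delta_m)+\sqrt{2b\log m}\;\delta_m\to0.\tag{10}$$

**Step 3: the remainder.** For $k\ge1$, put $\Lambda_k=3b^2e^{k^2}$ and

$$\mathcal S_k=\{R\in\mathcal P:\ R\text{ is }(b,b\mu_0)\text{-close to }\widetilde P,\ \ v_m(\mathcal G,R)\le1/(k\Lambda_k)\}.$$

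By (4), this is a $(b^2,2b^3\mu_0)$-cell. Let $T_k$ be the estimator of Proposition 7 for $\mathcal S_k$, computed from the second and third blocks, with $\Lambda=\Lambda_k$ and $\mu=1/(k\sqrt m)$. Put $T_k=0$ if $\mathcal S_k$ is empty.

Fix $k$. By (10), $P\in\mathcal S_k$ on $E_m$ for all large $m$. So (8) shows that, with probability tending to one,

$$\sqrt m\,\|T_k-P\|_{\mathcal G}\le K\Big\{\frac{\sqrt c+1}k+\frac{ck+2b^3}{k^2}+\frac{\log m}{\sqrt m}\Big\}\le\frac Dk,\tag{11}$$

where $D=K(\sqrt c+2+c+2b^3)$ is known.

We select $k$ by Lepski's method [11]. Let $\widehat k$ be the largest $k\le m$ such that $\sqrt m\|T_k-T_l\|_{\mathcal G}\le2D/l$ for all $l\le k$. If (11) holds for the indices $1,\ldots,k$, with $k\le m$, then $\widehat k\ge k$ and $\sqrt m\|T_{\widehat k}-P\|_{\mathcal G}\le3D/k$. Since $k$ is arbitrary,

$$\sqrt m\,\|T_{\widehat k}-P\|_{\mathcal G}\to0\quad\text{in probability}.\tag{12}$$

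All these statistics are measurable, because $\mathcal F$ is countable and the pilot and the majorants range over finite sets.

**Step 4: the limit.** Let $P_m^{(2)}$ and $\mathbb G_m^{(2)}$ be the empirical measure and empirical process of the second block. Put

$$U(f)=P_m^{(2)}(\pi f)+T_{\widehat k}(f-\pi f).$$

By (12), $\sqrt m\{U(f)-Pf\}=\mathbb G_m^{(2)}(\pi f)+o_P(1)$, uniformly in $f$. We treat the net as in [10] and [18, Theorem 1]. Conditionally on the first block and on $E_m$, (F3) and (9) give

$$\mathbb E\sup_{\|f-f'\|_P\le\delta}|\mathbb G_m^{(2)}(\pi f-\pi f')|\le K\omega(2\delta)+O(m^{-1/4})$$

for large $m$. Also, $\mathbb G_m^{(2)}(\pi f-f)$ has conditional variance at most $2b\delta_m^2$. So $\sqrt m(U-P)$ is asymptotically equicontinuous, and at each $f$ it equals $\mathbb G_m^{(2)}(f)+o_P(1)$.

As in [19], we exchange the roles of the blocks. Let $U_n$ be the average of the three versions of $U$ obtained by permuting them cyclically. Then $\sqrt n(U_n-P)$ is asymptotically equicontinuous and equals $\mathbb G_n(f)+o_P(1)$ at each $f$. Hence it converges weakly to $\mathbb G_P$.

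**Step 5: a probability measure.** Let $\{Q_i\}$ be dense, in total variation, among the laws dominated by $\lambda$. Put $d_n=\inf_i\|Q_i-U_n\|_{\mathcal F}$, and let $\widehat P_n$ be the first $Q_i$ within $d_n+1/n$ of $U_n$. It remains to show that $\sqrt n\,d_n\to0$ in probability.

Let $\mathcal H_M\subset\ell^\infty(\mathcal F)$ consist of the maps $f\mapsto P(uf)$ with $Pu=0$ and $|u|\le M$. For $n\ge M^2$, each $(1+u/\sqrt n)\,dP$ is a law dominated by $\lambda$. Therefore

$$\sqrt n\,d_n\le\operatorname{dist}\big(\sqrt n(U_n-P),\mathcal H_M\big),$$

and the right side converges in distribution to $\operatorname{dist}(\mathbb G_P,\mathcal H_M)$. A tight centered Gaussian element lies almost surely in the closure of its reproducing kernel Hilbert space. For $\mathbb G_P$ this closure equals that of $\bigcup_M\mathcal H_M$. Letting $M\to\infty$ completes the proof. □

*Proof of Theorem 3.* As above, we may assume that $\mathcal F$ is countable, and we use three blocks of size $m$. Apply Lemma 4 with $\mu_0=m^{-1/(1+\gamma)}$. Let $\mathcal S$ consist of the $R\in\mathcal P$ that are $(b,b\mu_0)$-close to $\widetilde P$ and have $v_m(\mathcal F,R)\le\log m$. It contains $P$ with probability tending to one.

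Apply Proposition 7 with $\mathcal G=\mathcal F$, $\mu=(m\log m)^{-1/(1+\gamma)}$ and $\Lambda=3b^2m^a$, where $0<a<1/2-1/(1+\gamma)$. Every term in (8) is $O(\mu)$. The projection in Step 5 at most doubles the error and adds $1/n$. □

## 3. Necessity of the entropy condition

In the lower bounds, an estimator is any family of real statistics $T_n(f)$, $f\in\mathcal F$. It is *$\sqrt n$-consistent at $P$* if $\|T_n-P\|_{\mathcal F}=O_P(n^{-1/2})$. A family $(P_\theta)$ indexed by a metric space $(\Theta,\rho)$ is *Lipschitz* if $h(P_\theta,P_{\theta'})\le C\rho(\theta,\theta')$ for some $C$. It is *bi-Lipschitz* if $h(P_\theta,P_{\theta'})\asymp\rho(\theta,\theta')$.

**Theorem 8.** *For a complete separable metric space $\Theta$, the following are equivalent.*

*(a) $\Theta$ is a countable union of sets with entropy $O(\varepsilon^{-2})$.*

*(b) Every Lipschitz family indexed by $\Theta$ has property (G).*

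*(c) For every Lipschitz family indexed by $\Theta$, and every countable class of sets that is pregaussian under all $P_\theta$, some estimator is $\sqrt n$-consistent at all $P_\theta$.*

*If $\Theta$ is a closed bounded subset of $\ell^2$, the equivalence also holds with bi-Lipschitz families in (b) and (c).*

**Remark.** Take for $\Theta$ the root densities of a dominated, Hellinger-closed model. The theorem says that the model satisfies the hypothesis of Corollary 2 if and only if every bi-Lipschitz copy of it has property (G). We do not claim that (A) is necessary for an individual model. For example, the point masses on $\mathbb R$ trivially have property (G) but violate (A).

**Theorem 9.** *For each $\gamma>1$ there are a model with Hellinger entropy $O(\varepsilon^{-2\gamma})$, a countable class $\mathcal C$ of sets that is pregaussian under all its members, and $a>0$, with the following property. For every estimator, some $P$ in the model satisfies*

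$$\limsup_{n\to\infty}\ \mathbb P\big\{\|T_n-P\|_{\mathcal C}\ge a(n\log n)^{-1/(1+\gamma)}\big\}\ge\tfrac12.$$

### Proofs

**Lemma 10.** *(i) Let $\mathcal C=\bigcup_k\mathcal C_k$, where $\mathcal C_k$ consists of $N_k<\infty$ sets. Suppose that one set in $\mathcal C_k$ has $P$-measure at most $\mu_k$, and the others have measure at most $\mu_k'$. If*

$$\sum_k\Big\{\sqrt{\mu_k}+\sqrt{2\mu_k'\log(2N_k)}\Big\}<\infty,\tag{13}$$

*then $\mathcal C$ is $P$-pregaussian, and it remains so when $P$-null sets are added.*

*(ii) Let $(J,P)$ be random, with $J$ uniform on $N\ge2$ values, and suppose that $\mathrm{KL}(P,R)\le\delta$ for a fixed law $R$. Given $(J,P)$, draw $n$ observations from $P$. Any guess of $J$ based on them is correct with probability at most $(n\delta+\log2)/\log N$.*

*Proof.* The $k$-th term of (13) bounds $w(\mathcal C_k,P)$. So the process $Z_P(I_A)-P(A)Z_P(1)$ lies almost surely in the separable Banach space $c_0(\mathcal C)$, which proves (i). Part (ii) is Fano's inequality, since the mutual information between $J$ and the sample is at most $n\delta$. □

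Both theorems use the following *$(q,N)$-block*, where $q\ge2$ and $N$ are integers. In a unit interval with uniform law $U$, let $A_j$ be the set of points whose $j$-th digit in base $q$ is zero, for $j\le N$. Let $U_j$ be uniform on $A_j$. Then

$$U_j(A_j)=1,\qquad U_j(A_i)=1/q\ \ (i\ne j),\qquad\mathrm{KL}(U_j,U)=\log q.$$

Suppose that the restriction of $P$ to the block is $\mu U_j$. If all $P(A_i)$ are estimated with error less than $\mu/4$, then the largest estimate identifies $j$. Different blocks are placed on disjoint intervals.

*Proof of Theorem 8.* Corollary 2 shows that (a) implies (b), and (b) clearly implies (c). We assume that (a) fails and disprove (c).

**A tree of parameters.** Remove from $\Theta$ every open set that is a countable union of sets with entropy $O(\varepsilon^{-2})$. By the Lindelöf property, the removed set is itself such a union. So the remainder $\Theta_0$ is nonempty, and no nonempty relatively open subset of $\Theta_0$ has entropy $O(\varepsilon^{-2})$.

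Fix a ball $B$ in $\Theta_0$ and $M>0$. We claim that, for arbitrarily small $\varepsilon$, $B$ contains at least $\exp(M/\varepsilon^2)$ points with mutual distances in $[5\varepsilon,20\varepsilon]$. Otherwise, for all small $\varepsilon$, every subset of $B$ of diameter at most $20\varepsilon$ splits into fewer than $\exp(M/\varepsilon^2)$ sets of diameter at most $10\varepsilon$. Iterating this would give a smaller ball entropy $O(\varepsilon^{-2})$, a contradiction.

We define points $\theta_\sigma\in\Theta_0$ and radii $r_\sigma$, indexed by finite words. Start with any $\theta_\emptyset\in\Theta_0$ and $r_\emptyset=1$. Let $\sigma$ have length $k-1$; we call $k$ its level. Use the claim, with $M=128^k$, to choose $\varepsilon_\sigma\le r_\sigma/4$ and points $\theta_{\sigma j}\in\Theta_0\cap B(\theta_\sigma,r_\sigma/2)$, $j\le N_\sigma$, with mutual distances in $[5\varepsilon_\sigma,20\varepsilon_\sigma]$. Here we set

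$$\mu_\sigma=4^{-k}\varepsilon_\sigma^2,\qquad N_\sigma=\lceil\exp(32^k/\mu_\sigma)\rceil,\qquad n_\sigma=\lceil4^k/\mu_\sigma^2\rceil,\qquad r_{\sigma j}=\varepsilon_\sigma.$$

If $\sigma$ has a parent $\sigma'$, we also require $\varepsilon_\sigma\le1/n_{\sigma'}$. Each ball $B(\theta_{\sigma j},2\varepsilon_\sigma)$ lies in $B(\theta_\sigma,r_\sigma)$, and these balls are disjoint within each level.

**The family.** Give $\sigma$ a $(128^k,N_\sigma)$-block, with sets $A_{\sigma j}$ and laws $U_{\sigma j}$. Let $U_*$ be uniform on one further interval. For $\theta\in\Theta$, put $\phi_{\sigma j}(\theta)=\min\{1,(2-\rho(\theta,\theta_{\sigma j})/\varepsilon_\sigma)_+\}$ and

$$P_\theta=\sum_{\sigma,j}\mu_\sigma\phi_{\sigma j}^2(\theta)\,U_{\sigma j}+\Big(1-\sum_{\sigma,j}\mu_\sigma\phi_{\sigma j}^2(\theta)\Big)U_*.$$

At each level at most one term is nonzero. Let $\Phi(\theta)\in L^2(\mathbb R)$ be the root density of the first sum. At level $k$, the function $\sqrt{\mu_\sigma}\,\phi_{\sigma j}$ is $2^{-k}$-Lipschitz, so $\Phi$ is 2-Lipschitz. Since $\|\Phi\|_2^2\le1/3$, the function $(1-\|\Phi\|_2^2)^{1/2}$ is also Lipschitz. Thus $(P_\theta)$ is a Lipschitz family.

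Let $\mathcal C$ consist of all the $A_{\sigma j}$. Under any $P_\theta$, at most one block of level $k$ has positive mass. Its contribution to (13) is at most

$$\sqrt{\mu_\sigma}+\sqrt{2\cdot128^{-k}\mu_\sigma\log(2N_\sigma)}\le3\cdot2^{-k}.$$

So $\mathcal C$ is pregaussian under every $P_\theta$.

**The lower bound.** Draw a branch of the tree by choosing each child uniformly. By completeness, its points converge to some $\theta\in\Theta$, and $\phi_{\sigma j}(\theta)=1$ along the branch. Condition on the node $\sigma$ of level $k$, let $J$ be the next choice, and take $n_\sigma$ observations.

The blocks beyond level $k$ carry mass at most $4^{-k}/n_\sigma$. Moving it to $U_*$ changes the law of the sample by at most $4^{-k}$ in total variation. After this change, let $R$ be the law obtained by replacing $U_{\sigma J}$ with the uniform law on its block. It does not depend on $J$, and the Kullback–Leibler divergence from $R$ is $\mu_\sigma k\log128$. By Lemma 10(ii), $J$ can be guessed with probability at most

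$$4^{-k}+\frac{n_\sigma\mu_\sigma k\log128+\log2}{32^k/\mu_\sigma}=O(4^{-k}).\tag{14}$$

An error below $\mu_\sigma/4$ identifies $J$, and $\sqrt{n_\sigma}\,\mu_\sigma\ge2^k$. So (14) bounds the probability that $\sqrt{n_\sigma}\,\|T_{n_\sigma}-P_\theta\|_{\mathcal C}<2^{k-2}$. These bounds are summable in $k$. By Fubini's theorem, for almost every branch, $\sqrt n\,\|T_n-P_\theta\|_{\mathcal C}\to\infty$ in probability along a subsequence. Thus (c) fails.

**The bi-Lipschitz case.** Let $\Theta\subset\ell^2$ be closed and bounded, and let $\Gamma_\theta=\bigotimes_iN(\theta_i,1)$. Since $h^2(\Gamma_\theta,\Gamma_{\theta'})=2(1-e^{-\|\theta-\theta'\|^2/8})$, the family $P_\theta\otimes\Gamma_\theta$ is bi-Lipschitz. Use the same sets in the first coordinate, and the reference law $R\otimes\Gamma_{\theta_{\sigma1}}$. The divergence increases by at most $(21\varepsilon_\sigma)^2/2=O(4^k\mu_\sigma)$. The bound (14) becomes $O(2^{-k})$, which is still summable. □

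*Proof of Theorem 9.* For $k\ge1$, take a $(q_k,2^{q_k})$-block with $q_k=\lceil2^{k\gamma}\rceil$. Let $\mathcal C$ consist of the sets in all the blocks, and let the model consist of all laws $\sum_k2^{-k}U_{kj_k}$. Fixing $j_1,\ldots,j_k$ splits the model into $\exp\{O(2^{k\gamma})\}$ sets of squared Hellinger diameter at most $2^{1-k}$. This gives the entropy bound. The $k$-th term of (13) is at most $3\cdot2^{-k/2}$, so $\mathcal C$ is pregaussian under every member.

Choose the $j_k$ independently and uniformly, and put $n_k=\lfloor2^kq_k/(4\log q_k)\rfloor$. Condition on all indices except $j_k$, and apply Lemma 10(ii) with $\delta=2^{-k}\log q_k$. For large $k$, the error of $T_{n_k}$ is at least $2^{-k-2}$ with average probability at least $1/2$. Since $n_k\log n_k\asymp2^{k(1+\gamma)}$, the reverse Fatou lemma gives the result. □

## 4. Smooth, shape-constrained and discrete models

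Let $C^s$ be the class of functions whose derivatives up to order $\lceil s\rceil-1$ are bounded, those of top order being Hölder with exponent $s-\lceil s\rceil+1$. In particular, $C^1$ consists of the bounded Lipschitz functions. Let $B^s_{1,\infty}$ be the class of integrable $p$ whose differences of order $r=\lfloor s\rfloor+1$ satisfy $\|\Delta_y^rp\|_1=O(|y|^s)$. The densities below may vanish, and the implied constants may depend on the law.

**Theorem 11.** *Let $s,\alpha>0$. Each of the following models has property (G) if and only if the stated condition holds.*

| | *Model* | *Condition* |
|---|---|---|
| *(a)* | *Compactly supported densities in $C^s(\mathbb R^d)$* | $s\ge d$ |
| *(b)* | *Densities in $B^s_{1,\infty}(\mathbb R^d)$ with $P\{\lVert X\rVert>t\}=O(t^{-\alpha})$* | $d/s+d/\alpha\le1$ |
| *(c)* | *Log-concave densities on $\mathbb R^d$* | $d\le3$ |
| *(d)* | *Bounded densities on $[0,1]^d$, nonincreasing in each coordinate* | $d\le2$ |
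| *(e)* | *Laws on $\mathbb N$ with $P\{i\}=O(a_i)$, for a given positive, nonincreasing, summable sequence $(a_i)$* | $a_i=O(i^{-2})$ |

*When the condition fails, there is a countable class of sets such that no estimator is $\sqrt n$-consistent at all laws in the model for which the class is pregaussian.*

**Remark.** For $d=1$ and $1<s<2$, membership of $B^s_{1,\infty}$ implies the smoothness assumption of [18, Theorem 10] for every bounded class. The tail assumption there is the strict form of the inequality in (b). Part (e) may be compared with the Borisov–Durst condition $\sum_i\sqrt{P\{i\}}<\infty$, see [7].

All the negative statements come from one obstruction. Let $\nu$ be a law, and let $E_0,E_1,\ldots$ be disjoint sets with masses $a_i=\nu(E_i)$, where $a_0>0$ and $a_1\ge a_2\ge\cdots$. The associated *cube* is the model of all conditional laws

$$\nu\Big(\,\cdot\ \Big|\ E_0\cup\bigcup_{i\in S}E_i\Big),\qquad S\subset\{1,2,\ldots\}.$$

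**Theorem 12.** *If $a_i=O(i^{-2})$, the cube has property (G). Otherwise there is a countable class of sets such that no estimator is $\sqrt n$-consistent at all laws in the cube for which the class is pregaussian.*

### Proofs

*Proof of Theorem 12.* The laws with a given $S\cap\{1,\ldots,m\}$ form an $(a_0^{-1},a_0^{-1}\sum_{i>m}a_i)$-cell, and there are at most $2^m$ such cells. So $a_i=O(i^{-2})$ implies (A).

Now suppose that $i^2a_i$ is unbounded. Let $J_l=\{i\ge1:2^{-l-1}<a_i\le2^{-l}\}$. Then $2^{-l/2}|J_l|$ is unbounded, since a bound $B$ would give $i\le4B2^{l/2}$ for $i\in J_l$, and hence $i^2a_i\le16B^2$.

For each $k\ge1$ choose a different $l$ such that $a=2^{-l}\le32^{-k}$ and $|J_l|\sqrt a\ge2\cdot128^k$. We suppress $k$ from the notation. Put $q=16^k$, choose a multiple $L$ of $q$ with $8^k\le L\sqrt a\le2\cdot8^k$, and let $\kappa=8L/q$. Arrange $qL$ of the sets $E_i$, $i\in J_l$, in an array with $q$ rows and $L$ columns. The total mass of the array is at most one, and we have

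$$La\le2\cdot16^{-k},\qquad\kappa\sqrt a\le16\cdot2^{-k},\qquad\kappa\ge2^k.\tag{15}$$

A word $x\in\{1,\ldots,q\}^L$ selects one set from each column. Let $A_x$ be the union of these sets. The proportion of words that agree with a given word in at least $\kappa$ places is at most

$$\binom L\kappa q^{-\kappa}\le(e/8)^\kappa\le2^{-\kappa}.$$

The Gilbert–Varshamov greedy choice therefore yields $2^\kappa$ words, any two of which agree in fewer than $\kappa$ places. Let $\mathcal C_k$ consist of their sets $A_x$, and let $\mathcal C=\bigcup_k\mathcal C_k$.

Select one set from each $\mathcal C_k$, and let $P$ be $\nu$ conditioned on the union of $E_0$ and the selected sets. The normalizing constant lies in $[a_0,1]$. If $A_x\in\mathcal C_k$ is selected, then

$$La/2\le P(A_x)\le La/a_0,\qquad P(A_y)\le\kappa a/a_0\ \text{ for the other }A_y\in\mathcal C_k.\tag{16}$$

By (15), the $k$-th term of (13) is $O(\sqrt{La}+\kappa\sqrt a)=O(2^{-k})$. So $\mathcal C$ is pregaussian under every such $P$.

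Make the selections independently and uniformly, and condition on all but the $k$-th. Let $R$ be proportional to the measure that equals $\nu$ on $E_0$ and on the other selected sets, equals $\nu/q$ on the whole $k$-th array, and vanishes elsewhere. Its normalizing constant exceeds that of $P$ by a factor of at most $1+La/a_0$. Hence

$$\mathrm{KL}(P,R)\le(La/a_0)(1+\log q).$$

Take $n=\lceil32^{-k}/a\rceil$. By Lemma 10(ii) and (15), the $k$-th selection can be guessed with probability at most $O(k2^{-k})$.

For large $k$ we have $\kappa a/a_0\le La/4$. By (16), an error below $La/8$ then identifies the selection. Moreover, $\sqrt n\,La\ge2^{k/2}$. Summing the probabilities over $k$, we conclude that for almost every selection $\sqrt n\,\|T_n-P\|_{\mathcal C}\to\infty$ in probability along a subsequence. □

The first part of the next lemma is an argument of Lorentz [13].

**Lemma 13.** *A set $\mathcal P$ of densities has $H_2(\mu,\mathcal P)=O(1/\mu)$ under either of the following conditions, where $B\ge1$.*

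*(i) For each $k\ge1$, $\mathcal P$ lies within $B2^{-k}$, in $L^1$, of a linear space of dimension at most $B2^k$.*

*(ii) The densities are bounded by $B$, and there is $\beta\in[0,1)$ with the following property. For all $k\ge1$ and $\delta>0$, the level sets $D_k(p)=\{p>B2^{-k}\}$, $p\in\mathcal P$, can be split into at most $\exp(B2^{k\beta}/\delta)$ groups, within which symmetric differences have measure at most $\delta$.*

*Proof.* (i) Consider a subset of $\mathcal P$ with $L^1$-diameter at most $8B2^{-k}$. Its approximants have diameter at most $10B2^{-k}$. A volume argument covers them by at most $21^{B2^k}$ balls of radius $B2^{-k}$. This splits the subset into parts of diameter at most $4B2^{-k}$. By induction, $\mathcal P$ splits into $\exp\{O(2^k)\}$ such parts.

(ii) The function $\bar p=\sum_{k\ge1}B2^{-k}I_{D_k(p)}$ satisfies $p\le\bar p\le2p$. Group the $k$-th level sets at accuracy $\delta_k=\mu2^{k(1+\beta)/2}$. There are at most $\exp\{\sum_kB2^{k\beta}/\delta_k\}=\exp\{O(1/\mu)\}$ combinations of groups. If $p$ and $p'$ have the same combination, then $p\le2p'+|\bar p-\bar p'|$, and $\|\bar p-\bar p'\|_1\le\sum_kB2^{-k}\delta_k=O(\mu)$. □

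*Proof of Theorem 11.* **Sufficiency.** Each model is a countable union of sets on which its defining bounds are uniform. We verify Lemma 13 for these sets and apply Theorem 1.

In (a), use piecewise Taylor polynomials on cubes of side $2^{-k/s}$. The error is $O(2^{-k})$ and the dimension is $O(2^{kd/s})$.

In (b), piecewise polynomials of degree less than $r$ on a grid of side $t$ approximate $p$ in $L^1$ within a multiple of $\sup_{|y|\le t}\|\Delta^r_yp\|_1$, by Whitney's inequality [6]. Take $t=2^{-k/s}$, and discard the cubes outside the ball of radius $2^{k/\alpha}$. The error is $O(2^{-k})$ and the dimension is $O(2^{k(d/s+d/\alpha)})$.

In (e), keep the first $2^k$ coordinates. Thus Lemma 13(i) applies in (a), (b) and (e).

In (c), every density obeys a bound $p(x)\le C(1+|x|)^{-2d}$. Its level set $D_k(p)$ is therefore convex and lies in a centered ball of volume $V=O(2^{k/2})$. By Bronshtein's theorem [3], for $d\ge2$ the convex subsets of this ball have entropy $O((V/\delta)^{(d-1)/2})$ for the measure of the symmetric difference. For $d=1$ the entropy is logarithmic, and for $\delta\ge V$ one group suffices. When $d\le3$, the entropy is thus $O(V/\delta)$.

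In (d), the level sets are lower sets. For $d\le2$, approximation by lattice staircases gives entropy $O(1/\delta)$. Thus Lemma 13(ii) applies in (c) and (d).

**Necessity.** By Theorem 12, it suffices to find in each model a cube with $i^2a_i$ unbounded. In (e), take $\nu\{i\}$ proportional to the given sequence, with $E_0=\{1\}$ and the remaining singletons as the other sets.

In the other cases we use generations $k\ge k_0$, with $k_0$ large. Generation $k$ has $2^k$ sets, each of mass of order $2^{-k(1+\tau)}$, for some $0<\tau<1$. Then $a_i\asymp i^{-1-\tau}$, as required.

In (a) and (b), the sets are disjoint balls of radius $t_k$. Each carries a rescaled copy of a fixed smooth bump, with mass $2^{-k(1+\tau)}$. One further ball $E_0$ carries a bump with the remaining mass.

For (a), choose $s/d<\tau<1$ and $t_k=2^{-k(1+\tau)/(d+s)}$. The shell $1/(k+1)<|x|<1/k$ holds at least a multiple of $k^{-d-1}t_k^{-d}$ disjoint balls, which exceeds $2^k$. The bumps have disjoint supports and bounded $C^s$ norms. So the sum of any subfamily belongs to $C^s$.

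For (b), choose $0<\tau'<\tau<1$ with $\tau'(d/s+d/\alpha)>1$, and let $t_k=2^{-k\tau'/s}$. The shell $2^{(k-1)\tau/\alpha}<|x|<2^{k\tau/\alpha}$ holds $2^k$ disjoint balls. The mass beyond it is $O(2^{-k\tau})$, which gives the tail condition. Generation $k$ contributes $O(2^{-k\tau}t_k^{-s}|y|^s)$ to $\|\Delta_y^rp\|_1$, and these contributions sum to $O(|y|^s)$.

For (c) with $d\ge4$, let $\nu$ be uniform on the unit ball, and choose $1/(d-1)<\beta<2/(d+1)$. On the sphere, take disjoint bands of width of order $k^{-2}$ near the equator. The $k$-th band holds the bases of $2^k$ disjoint open caps of angular radius $t_k=2^{-k\beta}$. Each solid cap has volume of order $t_k^{d+1}$, so $1+\tau=\beta(d+1)<2$. Let $E_0$ be the rest of the ball. Removing any family of the caps leaves a convex body, and the uniform density on a convex body is log-concave.

For (d) with $d\ge3$, let $\nu$ be uniform on $[0,1]^d$ and $E_0=\{\sum_ix_i\le1\}$. Choose $1/(d-1)<\beta<2/d$, and put $t_k=2^{-k\beta}$. Generation $k$ consists of simplices

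$$\Big\{x:\ x_i\le y_i\text{ for all }i,\ \sum_ix_i>1\Big\},\qquad y\in[t_k,1]^d,\quad\sum_iy_i=1+t_k.$$

Each has diameter $O(t_k)$ and volume $t_k^d/d!$, so $1+\tau=\beta d<2$. As in (c), we can place $2^k$ disjoint simplices over the $k$-th of a sequence of disjoint bands in the face $\sum_ix_i=1$. The union of $E_0$ and any family of these simplices is a lower set, so its uniform density is nonincreasing in each coordinate. □
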